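# Groups for which isomorphism pruning is hard under every numbering of the variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isomorphism pruning with minimum index branching must decide whether a (0, 1) vector is lexicographically largest in its orbit. The known hardness proofs for this test use a particular numbering of the variables, and for large classes of groups a renumbering makes the test polynomial. The paper asks whether a good numbering always exists. We construct a family of groups, each an extension of an abelian group by a symmetric group, for which the test is coNP-hard under every numbering. The reduction runs in polynomial time when the numbering is given to it. For the same groups, pruning takes polynomial time if the branching order may depend on the node. Unless coNP ⊆ NP/poly, no numbering gives these groups a lex-leader formulation of polynomial size.

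**Key words.** branch-and-cut – isomorphism pruning – symmetry – computational complexity

## 1. Introduction

Let $G$ be a symmetry group of a (0, 1) integer linear program (ILP) with $n$ variables. A *numbering* is a bijection from the variables to $\{1,\dots,n\}$. Vectors are compared lexicographically in the order of the numbering, and sets are identified with their characteristic vectors. A set is a *representative* if it is the largest vector in its orbit. This agrees with the definition of Margot [9], who takes the smallest sorted list of indices.

The branch-and-cut of [9] uses *minimum index branching* (MIB): it always branches on the first free variable. A node is discarded when its variables fixed to 1 do not form a representative. Under MIB, the user's only influence on this test is the choice of the numbering. Can that choice always make the test polynomial?

The literature gives reasons to hope so. Babai and Luks [3] proved that finding the lexicographic leader of an orbit is NP-hard even for elementary abelian 2-groups. They also showed that it becomes polynomial after a renumbering when the composition factors of $G$ are bounded. Luks and Roy [8] proved hardness of the test for abelian groups, and then built small lex-leader formulas for these groups by renumbering. Jefferson et al. [7] obtain large practical savings from good static and dynamic orders.

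The remaining negative results concern particular orders [4], [11], or construct the group after the order is given [11]. Anders, Brenner and Rattan [2] treat arbitrary choices of representatives, and show that compact ones would put graph isomorphism in coNP. We know of no earlier proof that some family of groups makes the test hard under all numberings.

Section 2 defines a group $G_t$ on $t^{O(1)}$ variables for each power of two $t\ge 256$. Its only nonabelian composition factor is a single alternating group.

**Theorem 1.** *There is a polynomial time algorithm with the following input and output. It receives a Boolean formula $\Phi$, a power of two $t\ge256$ exceeding a fixed polynomial in the size of $\Phi$, and an arbitrary numbering of the variables of $G_t$. It returns a set that is a representative under $G_t$ if and only if $\Phi$ is unsatisfiable.*

Ostrowski [12] extended isomorphism pruning to arbitrary branching rules; see also [5, Theorem 2]. Let $x$ be the set of variables fixed to 1 at a node. The node is pruned if some image of $x$ is larger than $x$ on the branching variables of the path from the root, read in branching order. With MIB this prunes the same nodes as the test above.

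**Theorem 2.** *There is a branching rule for $G_t$, computable in polynomial time, under which Ostrowski's test takes polynomial time. The unique unpruned image of any (0, 1) vector can also be found in polynomial time.*

For these groups, the difficulty is therefore caused by using one order in the whole tree.

Section 3 shows that every numbering has one of two forms. Sections 4 and 5 give a reduction for each form, which proves Theorem 1. Section 6 proves Theorem 2, and Section 7 gives consequences.

We end with some terminology. Write $[k]=\{1,\dots,k\}$. The index of a variable is called its *time*. When a vector $Y$ is compared with a given vector $X$, a difference is a *loss* if $X$ has 1 and $Y$ has 0 there. Thus $Y<X$ exactly when the first difference is a loss.

## 2. Groups, cells and contents

Put
$$m=t^5,\qquad L=3t,\qquad D=t^8,\qquad E=7t^2 .$$
Let $p$ be the least prime larger than $t^{24}$, and let $W$ be the field with $t^6$ elements, which has characteristic 2. Let $R$ be the additive group $\mathbb F_p\times\mathbb F_p^2\times W$.

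The variables are arranged in an array with *rows* $i\in[m]$ and *columns* $c=(\ell,a,b)\in[L]\times[D]\times[D]$. We call $\ell$ the *layer* of $c$. Each *cell* $(i,c)$ contains one variable for each $u\in R\times R$. Write $\bar u$ for the first component of $u$.

The group $G_t$ is generated by the permutations of the rows and the following translations:

- *Cell shifts:* add any element of $\{0\}\times R$ to $u$ in one cell.
- *Row shifts:* for $h_i\in\mathbb F_p^2$, add $(0,h_i,0)$ to $\bar u$ in all cells of row $i$.
- *Column shifts:* for $y,y'\in\mathbb F_p^D$, $g\in(\mathbb F_p^2)^L$ and $e\in W^L$, add $(z_c,g_\ell,e_\ell)$ to $\bar u$ in all cells of each column $c=(\ell,a,b)$, where $z_c=y_a-y'_b$.

The translations form an abelian normal subgroup with quotient $S_m$, and the column shifts are central.

*Remark 1.* $G_t$ is the full symmetry group of an ILP of polynomial size. Number the orbits of $G_t$ on 4-tuples of distinct variables. For each tuple in orbit $k$, impose $x_{v_1}+2x_{v_2}+3x_{v_3}+4x_{v_4}\ge -k$, and take objective 0. A symmetry of this ILP agrees with an element of $G_t$ on any four variables. It therefore permutes the rows and translates each cell. It lies in $G_t$, because the translations in $G_t$ are characterized by linear conditions on at most four cells each. □

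Fix a numbering from now until the end of Section 5. Let $u(i,c)$ and $v(i,c)$ be the two earliest variables of cell $(i,c)$, called its *first* and *second* variables. Let $f(i,c)<s(i,c)$ be their times.

A *content* is a subset of $R\times R$, taken up to cell shifts. A content is always placed in a cell using the cell shift that makes it largest. An array $X$ of contents thereby defines a vector.

An *image* of $X$ is obtained by permuting the rows, and then adding row shifts and column shifts to the contents. Cell shifts act independently on the cells. Hence $X$ is a representative exactly when no image of $X$ is larger.

A content *passes* a variable if its placement contains that variable, and *fails* it otherwise. It passes the first variable of a cell exactly when some cell shift of it contains that variable. The same holds for the first two variables together, in which case we say that it *passes both*. For $q\in R$, adding $q$ to a content means adding $(q,0)$. The content $R\times R$ is denoted by $\top$.

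A pair $\lambda=(\lambda',\lambda'')\in\mathbb F_p\times W$ acts on $R$ by multiplying $\mathbb F_p\times \mathbb F_p^2$ by $\lambda'$ and $W$ by $\lambda''$. For $S\subseteq R$, put
$$\langle S\rangle=\{(q,\lambda q)\mid q\in S\}.$$
For each column $c$, choose $\lambda$ so that $v(i,c)-u(i,c)\notin\langle R\rangle$ for all $i$. Each row can be handled by forbidding at most one value of $\lambda'$ or of $\lambda''$, and $m<\min\{p,|W|\}$, so this is possible. Contents in column $c$ always use this $\lambda$.

For a subgroup $U$ of $R$, put
$$K_U(i,c)=\big(u(i,c)+\langle U\rangle\big)\cup\big(v(i,c)+\langle U\rangle\big).$$

**Lemma 1.**

*(i) As contents, $\langle S\rangle+q=\langle S+q\rangle$. The content $\langle S\rangle$ passes the first variable of $(i,c)$ if and only if $\bar u(i,c)\in S$. It never passes both.*

*(ii) The content $K=K_U(i,c)$ is invariant under $U$ and passes both in $(i,c)$. If $K+q$ passes both in $(i,c)$, then $K+q=K$. If $K+q$ passes the first variable of $(i',c)$, then $\bar u(i',c)\in\{\bar u(i,c),\bar v(i,c)\}+q+U$.*

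*Proof.* Adding $(q,0)$ and adding $(q,\lambda q)$ differ by a cell shift, which gives the statements on shifts and invariance. A content passes a first variable $u$ exactly when one of its points has first component $\bar u$. By the choice of $\lambda$, the first two variables of a cell lie in different cosets of $\langle R\rangle$. So $\langle S\rangle$ never passes both, and a union of two cosets of $\langle U\rangle$ containing $u(i,c)$ and $v(i,c)$ equals $K$. □

## 3. Spans of columns

For a column $c$, call the $E$ rows with smallest $f(i,c)$ *early*, the $E$ rows with largest $f(i,c)$ *late*, and the others *regular*. The *span* of $c$ is the set of times $\theta$ with
$$\min_{i\text{ regular}} f(i,c)\le\theta<\max_{i\text{ regular}} s(i,c).$$
The right-hand side is the *end* of $c$. At time $\theta$, a cell is *untouched* if $\theta<f$, *open* if $f\le\theta<s$, and *closed* if $s\le\theta$.

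**Lemma 2.** *One of the following can be found in polynomial time:*

*(a) a time $\tau$ and at least $D^2/(12t)$ columns of one layer, each with an open cell at time $\tau$;*

*(b) a time $\tau$ and at least $D^2/(12t)$ columns of one layer, each with at least $E$ closed and $E$ untouched cells at time $\tau$;*

*(c) an ordering of the layers and two columns in each layer, such that the spans of these $2L$ columns are disjoint and occur in that order.*

*Proof.* For each layer, the greedy algorithm for intervals returns a family of disjoint spans and equally many times meeting all spans of the layer.

Suppose that some layer gives fewer than $2L$ spans. Then some time $\tau$ lies in at least $D^2/(6t)$ spans of that layer. Consider one of these columns, and assume that it has no open cell at time $\tau$. Its early cells are then closed. Some regular cell is not closed, so it is untouched, and the late cells are untouched too. Each of these columns thus satisfies the condition in (a) or in (b), and we keep the larger half.

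Otherwise, group $2L$ disjoint spans of each layer into $L$ consecutive couples. For $k=1,\dots,L$, select the unused layer whose $k$th couple ends first, and keep that couple. This gives (c). □

The next lemma is a standard use of dependent random choice [1].

**Lemma 3.** *Consider a bipartite graph with $D$ vertices on each side and at least $D^2/(12t)$ edges. In polynomial time one can find $t$ left vertices and, for each pair $\{u,v\}$ of them, a common neighbor $b_{uv}$, with all these neighbors distinct.*

*Proof.* Let $\delta=1/(12t)$. Call a pair of left vertices bad if it has fewer than $t^2$ common neighbors. At least $\delta D/2$ right vertices have degree at least $\delta D/2$. All right neighborhoods together contain at most $D^2t^2/2$ bad pairs, counted with multiplicity. So some neighborhood has at least $\delta D/2$ vertices and at most $Dt^2/\delta$ bad pairs.

The greedy proof of Turán's theorem finds in it a set without bad pairs of size at least
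$$\frac{(\delta D/2)^2}{2Dt^2/\delta+D}\ge\frac{\delta^3D}{12t^2}\ge t .$$
The vertices $b_{uv}$ can now be chosen greedily. □

## 4. Overlapping columns

This section treats cases (a) and (b) of Lemma 2. From $\Phi$, compute a graph $\Gamma$ on $[t-2]$ that is 3-colorable if and only if $\Phi$ is satisfiable [6]. Add the isolated vertices $t-1$ and $t$. For $u\ne v$, put
$$B_{uv}=\{0\}\cup\big(5(u-v)+\Delta_{uv}\big),$$
where $\Delta_{uv}=\{\pm1,\pm2\}$ if $uv$ is an edge, and $\Delta_{uv}=\{0,\pm1,\pm2\}$ otherwise.

**Lemma 4.** *If $\Gamma$ is 3-colorable, some $\eta\in\mathbb F_p^t$ satisfies $\eta_u-\eta_v\in B_{uv}$ for all $u\neq v$, and $\eta_t-\eta_{t-1}=5$. Otherwise, every $\eta$ with $\eta_u-\eta_v\in B_{uv}$ for all pairs except $\{t-1,t\}$ is constant.*

*Proof.* Given a coloring $\chi$ with values in $\{0,1,2\}$ and $\chi(t)=\chi(t-1)$, take $\eta_v=5v+\chi(v)$.

For the second claim, note that $B_{wu}\cap B_{wv}=\{0\}$ for distinct $u,v,w$. Hence $\eta_u=\eta_v$ for some distinct $u,v\le t-2$ makes $\eta$ constant. If there is no such pair, the values $\eta_v-5v$ for $v\le t-2$ differ pairwise by at most 2, and they differ on edges. Since $p$ is large, they take at most three values and give a 3-coloring. □

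View the columns $(\ell,a,b)$ found in Lemma 2 as edges $ab$, and apply Lemma 3. We obtain a set $C$ of $t(t-1)$ columns $c_{uv}=(\ell,u,b_{uv})$, one for each ordered pair, with
$$z_{c_{uv}}-z_{c_{vu}}=y_u-y_v .$$
In each case we will select a column $c^*\in C$. We then name the $t$ left vertices $1,\dots,t$ so that $c^*=c_{t,t-1}$.

Let $P_c$ be the set of $\mathbb F_p$-coordinates of all $\bar u(i,c)$ and $\bar v(i,c)$. Choose $\mu\in\mathbb F_p$ such that
$$\mu k\notin (P_c-P_c)+(P_c-P_c)\qquad\text{for all } c\in C,\ 0<|k|\le 6t. \tag{1}$$
At most $t^2\cdot12t\cdot(2m)^4<p$ values of $\mu$ are excluded, among them 0. Define the *allowed sets*
$$A_{c^*}=\{5\mu\},\qquad A_{c_{uv}}=\mu B_{uv}\ \text{ for the other } u>v,\qquad A_{c_{uv}}=\{0\}\ \text{ for } u<v .$$
Each has at most six elements, and $0\in A_c$ for $c\neq c^*$.

Lemma 4 has two consequences. If $\Gamma$ is 3-colorable, some column shift has $z_c\in A_c$ for all $c\in C$: take $y=\mu\eta$ and $y'_{b_{uv}}=y_{\min\{u,v\}}$. If it is not, then $z_c\in A_c$ for all $c\in C\setminus\{c^*\}$ forces $z_c=0$ for all $c\in C$.

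In this section, columns outside $C$ are filled with $\top$, and all contents are invariant under $U_0=\{0\}\times\mathbb F_p^2\times W$. An image is therefore determined by a row permutation and the shifts $z_c$. For $S\subseteq\mathbb F_p$, we write $\langle S\rangle$ for $\langle S\times\mathbb F_p^2\times W\rangle$.

**Lemma 5.** *Suppose that arrays $X$, $\Pi$ and a time $\tau^*$ have these properties:*

*(P1) No image of $X$ is larger than $\Pi$ on the times $\le\tau^*$.*

*(P2) $X$ agrees with $\Pi$ before $\tau^*$. If $z_c\in A_c$ for all $c\in C$, some image with these shifts agrees with $\Pi$ at all times $\le\tau^*$.*

*(P3) An image agreeing with $\Pi$ before $\tau^*$ has $z_c\in A_c$ for all $c\in C\setminus\{c^*\}$. If it also agrees at $\tau^*$, then $z_{c^*}\ne0$.*

*Let $X^*$ be the largest row permutation of $X$. Then $X^*$ is computable in polynomial time, and it is a representative if and only if $\Gamma$ is not 3-colorable.*

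*Proof.* Give weight $2^{n-\theta}$ to the variable at time $\theta$. Finding $X^*$ is then an assignment problem.

By (P1) and (P2), every image $Y\ge X$ agrees with $\Pi$ before $\tau^*$. This applies to $X^*$, which by (P3) and (P1) is smaller than $\Pi$ at $\tau^*$. If $\Gamma$ is 3-colorable, (P2) gives an image larger than $X^*$. If it is not, (P3) shows that an image $Y\ge X^*$ has $z_c=0$ on $C$. Then $Y$ is a row permutation of $X$, so $Y=X^*$. □

**Proposition 1.** *In case (a), such $X$, $\Pi$ and $\tau^*$ can be found in polynomial time.*

*Proof.* Let $\tau^*=s(i^*,c^*)$ be the smallest second time exceeding $\tau$ in a column of $C$. In this proof, "open" and "closed" refer to time $\tau^*$. Every column of $C$ other than $c^*$ still has an open cell. Let $\Pi$ be $\top$ everywhere, so that (P1) holds.

For $c\ne c^*$, let $Q_c$ be the set of $\mathbb F_p$-coordinates of $\bar u(i,c)$ over the open cells of $c$. Put $\top$ in the closed cells and $\langle Q_c-A_c\rangle$ in the others.

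In cell $(i^*,c^*)$, put the content $O$ defined by
$$O+5\mu=\big(u(i^*,c^*)+\langle R\rangle\big)\cup\big(v(i^*,c^*)+\langle U_0\rangle\big).$$
Put $\top$ in the other closed cells of $c^*$, and $\langle R\rangle$ in its remaining cells.

If $z_c\in A_c$, then $Q_c\subseteq Q_c-A_c+z_c$, so all open cells of $c\neq c^*$ pass their first variable. The content $O$ passes every first variable, and $O+5\mu$ passes both in $(i^*,c^*)$. This proves (P2), with no permutation of the rows.

For (P3), let an image agree with $\Pi$ before $\tau^*$, and let $c\ne c^*$. By Lemma 1, the closed cells of $c$ use up all copies of $\top$. The open cells therefore give $Q_c\subseteq Q_c-A_c+z_c$. So for each $q\in Q_c$ there are $q'\in Q_c$ and $a_q\in A_c$ with $z_c=a_q+q-q'$. By (1), all $a_q$ equal one element $a$. Hence $Q_c+(a-z_c)\subseteq Q_c$. As $Q_c$ is a nonempty proper subset of $\mathbb F_p$, we get $z_c=a\in A_c$.

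Finally, suppose that the image also agrees at $\tau^*$ and that $z_{c^*}=0$. Column $c^*$ has one more closed cell than copies of $\top$, so $O$ passes both in some cell. One of the two variables then lies in the coset of $\langle U_0\rangle$. This gives $5\mu\in P_{c^*}-P_{c^*}$, contradicting (1). □

**Proposition 2.** *In case (b), such $X$, $\Pi$ and $\tau^*$ can be found in polynomial time.*

*Proof.* Scan the cells $(i,c)$ with $c\in C$ by increasing second time. Accept a cell if neither its row nor its column has been accepted before. Each column has at least $E>|C|$ closed cells at time $\tau$. It therefore gets an accepted cell $(i_c,c)$ with $\theta_c:=s(i_c,c)\le\tau$. Let $c^*$ be the last column accepted, and let $\tau^*=\theta_{c^*}$.

Put $r_c=K_{U_0}(i_c,c)$. The array $\Pi$ has $r_c$ in the cells $(i_c,c)$ and $\langle R\rangle$ in the other cells of the columns of $C$.

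The rows of $X$ have $\langle R\rangle$ in all columns of $C$, with the following exceptions. For each $c\in C$ and $a\in A_c$, there is a *special row* $(c,a)$ that has $r_c-a$ in column $c$. For $c\ne c^*$, place row $(c,0)$ at position $i_c$. Place every other special row $(c,a)$ at a position that is not accepted and whose cell in column $c$ is untouched at time $\tau$. The positions can be chosen distinct, since $7|C|\le E$.

Then $X$ agrees with $\Pi$ before $\tau^*$. If $z_c\in A_c$ for all $c$, exchange row $(c,z_c)$ with the row at $i_c$, for each $c$. The resulting image agrees with $\Pi$ up to and including $\tau^*$. This proves (P2).

Now suppose that an image passes both in $(i_c,c)$. The row there must be a special row $(c,a)$, and Lemma 1 gives $r_c+(z_c-a)=r_c$. The $\mathbb F_p$-coordinates of the first components of $r_c$ form a set of size at most two, so $z_c=a$. Consequently:

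(∗) $z_c\in A_c$, and row $i_c$ of the image equals row $i_c$ of $\Pi$. By (1), every other special row of $c$ fails the first variable in every cell of column $c$.

This proves (P3).

For (P1), suppose that an image agrees with $\Pi$ before a time $\theta\le\tau^*$, and has 1 at time $\theta$ where $\Pi$ has 0. Let this variable be in cell $(i,c)$. As $\Pi$ has 1 at all first variables and at all times $\theta_{c'}$, we have $\theta\ge s(i,c)$, and $\theta$ is none of the $\theta_{c'}$.

By (∗), row $i$ was not accepted before $\theta$. So cell $(i,c)$ was rejected because of its column, and $\theta_c<\theta$. By (∗) again, the content of the image in $(i,c)$ either is $\langle R\rangle$, as in $\Pi$, or fails the first variable. The former contradicts the difference at $\theta$. The latter contradicts the agreement at $f(i,c)<\theta$. □

## 5. Consecutive columns

This section treats case (c) of Lemma 2. The plan is to create many exchangeable pairs of rows, each with one row early and one row late in a final column. Reading the early half of that column then requires choosing one row from every pair.

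We reduce from one-in-three satisfiability without negations, with three distinct variables per clause [6]. Introduce a new variable $b_0$. Replace each clause $\{b,b',b''\}$ by the equations $b+b'=\hat b$ and $\hat b+b''=b_0$, where $\hat b$ is new. We may assume that every variable occurs in a clause.

From $\Phi$ we thus get a system $\Sigma$ of equations $b_{j_1}+b_{j_2}=b_{j_3}$ in (0, 1) variables $b_0,b_1,\dots$, with distinct indices in each equation. If $\Phi$ is satisfiable, $\Sigma$ has a solution with $b_0=1$. Otherwise its only solution is 0. We may assume that the variables and equations number fewer than $t$ in total.

Let $Z$ be the last of the $2L$ columns from Lemma 2. We build an array $X$ using these columns in order, taking a new layer for each operation. Every cell not mentioned receives $\top$.

Call a used column *safe* if the following holds for every image agreeing with $X$ on all previously used columns: the first difference in this column, if any, is a loss and occurs no later than the end of the column.

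To *cut* a set $J$ of rows in column $c$, put $\top$ in an initial segment of $J$ ordered by $s(i,c)$, and put $\langle R\rangle$ in the rest of $J$. These contents are invariant under all shifts. If an image permutes $J$, its first difference on these cells is a loss at the second time of a row of the initial segment.

**Step 1: Isolating regular rows.** Call a row exceptional if it is early or late in one of the $2L$ columns. There are at most $4LE=84t^3$ such rows.

Start with $I=[m]$ and repeat the following $4\log_2t-1$ times. Cut all $m$ rows in a new column so that exactly half of $I$ receives $\top$. Then replace $I$ by the half with fewer exceptional rows.

The proportion of exceptional rows in $I$ never exceeds $84/t^2$. At the end $|I|=2t$, so $I$ has no exceptional row. In each cut, the half receiving $\langle R\rangle$ contains a regular row. Hence in each of these columns, the first difference of *any* image is a loss occurring before the end of the column.

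An image that agrees on these columns permutes $I$. In all later columns, only the rows of $I$ receive contents other than $\top$.

**Step 2: Forming pairs.** Let $T$ be the $t$ rows of $I$ with smallest $f(i,Z)$. Call a subset of $I$ *balanced* if exactly half of it lies in $T$. We maintain a partition of $I$ into balanced *classes*, starting with $\{I\}$, with three properties:

- An image agreeing with $X$ on the columns used so far permutes each class.
- The rows in a class of size at least 4 are identical so far.
- The two rows in a class of size 2 can be exchanged without changing the columns used so far, if necessary by also applying a shift $e_\ell$ in a layer reserved for that class.

While some class $J$ has size at least 4, take a new layer $\ell$, with columns $c'$ and then $c$. List $J$ by increasing $s(i,c)$.

If both ends of the list are in $T$, or both are outside $T$, then some nonempty proper initial segment is balanced. Cut $J$ there in column $c$. This column is safe, and $J$ splits into two balanced classes.

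Otherwise, let $i_f$ be the row of $J$ with largest $f(i,c)$. Let $i_s$ be the end of the list for which $\{i_s,i_f\}$ is balanced. Let $P$ be the set of $W$-coordinates of $\bar u(i,c)$ and $\bar v(i,c)$ for $i\in J$. Choose $\alpha\in W\setminus(P+P)$, which is possible as $|P|\le4t$. We identify $\alpha$ with $(0,0,\alpha)$, and put $U_1=\mathbb F_p\times\mathbb F_p^2\times\{0\}$.

In column $c'$, give all rows of $I$ the content $\langle q+\{0,\alpha\}+U_1\rangle$. Here $q=\bar u(i,c')$ for the row $i\in I$ with smallest $f(i,c')$. An image with $e_\ell\in\{0,\alpha\}$ agrees on this column. Any other image has a loss at that first variable. So $c'$ is safe.

In column $c$, give row $i_s$ a content $r$ and row $i_f$ the content $r+\alpha$, according to the table.

| Position of $i_s$ in the list | $r$ | Other rows of $J$ |
|---|---|---|
| first | $K_{U_1}(i_s,c)$ | $\langle R\rangle$ |
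| last | $\langle\bar u(i_s,c)+U_1\rangle$ | $\top$ |

Replace $J$ by the classes $\{i_s,i_f\}$ and $J\setminus\{i_s,i_f\}$.

**Lemma 6.** *Column $c$ is safe, and the three properties are preserved.*

*Proof.* An image agreeing on the earlier columns permutes $J$ and has $e_\ell\in\{0,\alpha\}$. Adding $\alpha$ exchanges $r$ and $r+\alpha$. So the image merely rearranges the contents of $X$ among the rows of $J$. By Lemma 1 and the choice of $\alpha$, the content $r+\alpha$ fails the first variable in every row of $J$. Suppose that the rearrangement is not trivial, and let $\theta$ be the time of its first difference in column $c$.

Assume that $i_s$ is first in the list. If $\theta\le s(i_s,c)$, then $\theta$ is a first time or equals $s(i_s,c)$. The array $X$ has 1 at all these times except $f(i_f,c)$. But $\theta=f(i_f,c)$ would make the image pass all first variables of $J$, which is impossible. So the difference is a loss.

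If $\theta>s(i_s,c)$, the image passes both in row $i_s$, so $r$ is there. Then $r+\alpha$ is in a row $i\ne i_f$, and only the cells in rows $i$ and $i_f$ differ. The first difference is the loss at $f(i,c)$.

Assume now that $i_s$ is last in the list. The zeros of $X$ in column $c$ lie in row $i_f$, from time $f(i_f,c)$ on, and in row $i_s$, from time $s(i_s,c)>f(i_f,c)$ on. If $r+\alpha$ is in a row $i\ne i_f$, there is a loss at $f(i,c)$, before all these zeros. Otherwise the cell in row $i_f$ agrees, and $r$ is in a row $i\ne i_s$. There is then a loss no later than $s(i,c)<s(i_s,c)$, before all the remaining zeros.

In every case, $\theta$ is at most the second time of a row of $I$, so $c$ is safe. Agreement on $c$ forces the image to preserve $\{i_s,i_f\}$. Conversely, exchanging these two rows and taking $e_\ell=\alpha$ preserves all columns used so far. □

After $t-1$ operations, $I$ is partitioned into $t$ balanced pairs.

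**Step 3: Encoding the equations.** Let $k^*$ be the row of $T$ with largest $f(i,Z)$, and put $\tau=f(k^*,Z)$. Assign distinct pairs not containing $k^*$ to the variables and to the equations of $\Sigma$.

Cut the pair containing $k^*$, and the pair of each equation, into singletons. Each cut uses a new safe column. For an equation $\varepsilon$, let $k_\varepsilon$ be one row of its pair. Write $\{k_j,k'_j\}$ for the pair of variable $b_j$, with $k_j\in T$.

Put $\sigma_j=(1,j)\in\mathbb F_p^2$. For the equation $\varepsilon$ given by $b_{j_1}+b_{j_2}=b_{j_3}$, define linear forms on $\mathbb F_p^2$ by
$$\varphi^\varepsilon_1(\omega)=\frac{\omega_2-j_3\omega_1}{j_1-j_3},\qquad \varphi^\varepsilon_2(\omega)=\omega_1,\qquad \varphi^\varepsilon_3=\varphi^\varepsilon_1+\varphi^\varepsilon_2 .$$
The first two are independent, and $\varphi^\varepsilon_\nu(\sigma_{j_\nu})=1$ for $\nu=1,2,3$.

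For a point or subset $S$ of $\mathbb F_p^2$, we now write $\langle S\rangle$ for $\langle\mathbb F_p\times S\times W\rangle$. Let $\kappa(i,c)$ be the $\mathbb F_p^2$-coordinate of $\bar u(i,c)$. For each variable $b_j$, take a column $c_j$ in a new layer. Fill these columns as follows:

- In $c_j$, each row $i\in\{k_j,k'_j\}$ receives $\langle\kappa(i,c_j)\rangle$.
- In $c_0$, row $k^*$ receives $\langle\kappa(k^*,c_0)\rangle$.
- For each equation $\varepsilon$ and $\nu=1,2,3$, row $k_\varepsilon$ receives $\langle\kappa(k_\varepsilon,c_{j_\nu})+\ker\varphi^\varepsilon_\nu\rangle$ in column $c_{j_\nu}$.

All these contents pass their first variable. In an image that preserves the classes, each of these cells holds a coset of the same subgroup as in $X$. It either has the same content as in $X$ or fails its first variable. Hence the columns $c_j$ are safe.

Finally, put $d_j=\kappa(k_j,c_j)-\kappa(k'_j,c_j)$, and fill column $Z$ by
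$$k_j:\ \langle\kappa(k_j,Z)\rangle,\qquad k'_j:\ \langle\kappa(k_j,Z)-d_j-\sigma_j\rangle,\qquad k^*:\ \langle\kappa(k^*,Z)-\sigma_0\rangle .$$
The construction uses at most $(4\log_2t-1)+(t-1)+t+1\le L$ layers.

**Lemma 7.** *An image $Y\ge X$ agrees with $X$ on all columns other than $Z$, and on $Z$ before time $\tau$.*

*Proof.* Differences in unused columns are losses. So are the differences outside $I$ in columns used after Step 1. The first difference in each column of Step 1 is a loss as well.

Suppose that $c\ne Z$ is the first used column in which $Y$ differs from $X$. As $c$ is safe, its first difference is a loss no later than its end. The rows of $I$ are regular, so their variables in later used columns all come after that time. The first difference overall is thus a loss, contradicting $Y\ge X$.

It follows that $Y$ preserves the classes. Before time $\tau$, it can differ from $X$ only in cells $(k_j,Z)$. Such a cell either has the same content as in $X$ or fails its first variable. A first difference before $\tau$ would again be a loss. □

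**Proposition 3.** *$X$ is a representative if and only if $\Phi$ is unsatisfiable.*

*Proof.* Consider an image that preserves the classes. Let $b_j=1$ if it exchanges $k_j$ and $k'_j$, and $b_j=0$ otherwise. Let $g_j$ and $g$ be its $\mathbb F_p^2$-shifts in the layers of $c_j$ and $Z$, and put $\xi_j=g-g_j$. The image agrees with $X$ on all columns $c_j$ exactly when
$$g_j+h_{k_j}=b_jd_j,\qquad g_j+h_{k'_j}=-b_jd_j,\qquad g_0+h_{k^*}=0, \tag{2}$$
$$\varphi^\varepsilon_\nu(g+h_{k_\varepsilon})=\varphi^\varepsilon_\nu(\xi_{j_\nu})\qquad\text{for all }\varepsilon\text{ and }\nu=1,2,3. \tag{3}$$
Given (2), it passes the first variable of $(k_j,Z)$ exactly when
$$\xi_j=b_j\sigma_j. \tag{4}$$
It passes the first variable of $(k^*,Z)$ exactly when $\xi_0=\sigma_0$. In particular, $X$ has 0 at time $\tau$. Given (4), the equations (3) for $\varepsilon$ have a solution $h_{k_\varepsilon}$ exactly when $b_{j_1}+b_{j_2}=b_{j_3}$.

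Suppose that $\Phi$ is satisfiable, and take a solution of $\Sigma$ with $b_0=1$. Exchange the pairs with $b_j=1$, using the shifts $e_\ell$ from Step 2. Choose the remaining shifts to satisfy (2)–(4). The resulting image agrees with $X$ outside $Z$. It also agrees on $Z$ before $\tau$, since the cells $(k'_j,Z)$ begin after $\tau$. It has 1 at time $\tau$, so it is larger than $X$.

Suppose that $\Phi$ is unsatisfiable, and let $Y\ge X$ be an image. By Lemma 7, it satisfies (2)–(4). Hence $b$ solves $\Sigma$, so $b=0$ and all $\xi_j=0$. By (2), the total $\mathbb F_p^2$-shift in column $Z$ is zero in the rows $k_j$, $k'_j$ and $k^*$. Thus $Y=X$. □

All the constructions take polynomial time. Lemmas 2 and 5 and Propositions 1–3 prove Theorem 1.

## 6. Branching orbit by orbit

Start with $A=G_t$. Choose an orbit $\Delta$ of $A$ on the free variables, called a *block*, and branch on its variables in any order. When all of them are fixed, replace $A$ by the stabilizer in $A$ of those fixed to 1, and choose the next block. Treating orbits one at a time follows the string algorithm of [3]. The point here is that each block of $G_t$ can be handled by assignment problems.

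Let $x$ be the set of variables fixed to 1 at a node. Consider the following procedure.

```
orbit_test(x)

   A := G_t;
   For each block Δ on the path from the root do
      If some γ ∈ A makes γ(x) larger than x
         on the fixed variables of Δ, in branching order,
         then return "prune";
      A := stabilizer of x ∩ Δ in A;
   return "keep";
```

By induction, $A$ consists of the elements $\gamma\in G_t$ for which $\gamma(x)$ agrees with $x$ on the completed blocks. The procedure therefore performs Ostrowski's test. Moreover, $A$ is the stabilizer in $G_t$ of a coloring of the variables: color each variable of a completed block by its block and its value, and give all others one further color.

Let $N$ be the normal subgroup generated by the row permutations, row shifts and cell shifts.

**Lemma 8.** *Let $A$ be the stabilizer in $G_t$ of a coloring, and let $\Delta$ be an orbit of $A$. If $\gamma\in A$ fixes a variable of $\Delta$, then $\gamma$ acts on $\Delta$ like an element of $A\cap N$.*

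*Proof.* The orbit $\Delta$ lies in one column $c$. Let $J$ be the set of rows that it meets, and let $i\in J$ be the row of the fixed variable. On row $i$, the element $\gamma$ acts by a translation that preserves the coloring and is zero in column $c$.

Let $\gamma'\in G_t$ apply this translation to every row. The colorings of the rows in $J$ are translates of one another, as $A$ is transitive on $J$. Since translations commute, $\gamma'$ preserves the coloring on all rows of $J$.

Now $\gamma\gamma'^{-1}$ has no column shift, so it lies in $N$. It acts like $\gamma$ on $\Delta$ and preserves the coloring on the rows of $J$. Restrict it to these rows and extend it by the identity. The result lies in $A\cap N$. □

*Proof of Theorem 2.* An element of $N$ consists of a row permutation and independent shifts in each row. Given two colored rows, we can describe all shifts carrying one to the other. To do so, try each of the $p^2$ row shifts, and then try the $|R|$ cell shifts in each column separately. This solves three tasks in polynomial time:

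- finding generators for the stabilizer in $N$ of a coloring;
- finding an element of $N$ carrying one coloring to another, by bipartite matching;
- maximizing a vector on an ordered subset of $\Delta$ over $A\cap N$, as an assignment problem with the weights used in Lemma 5.

Suppose that generators of $A$ are known. Compute elements $a_1,\dots,a_{|\Delta|}\in A$ sending one variable of $\Delta$ to each of its variables. By Lemma 8 and normality, every element of $A$ acts on $\Delta$ like an element of some coset $(A\cap N)a_k$. The comparison in orbit_test() thus reduces to $|\Delta|$ assignment problems.

It remains to find generators of the next group $A'$. Take generators of $A'\cap N$, generators of the pointwise stabilizer of $\Delta$ in $A$, and one element of each nonempty set $A'\cap Na_k$. The first and third come from the tasks above, and the second from the Schreier-Sims method [13].

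To see that these generate $A'$, let $\gamma\in A'$. It acts on $\Delta$ like some element of $(A\cap N)a_k$, and that element also lies in $A'$. After division by the chosen element of $A'\cap Na_k$, it acts on $\Delta$ like an element of $A'\cap N$. What remains after a second division fixes $\Delta$ pointwise. The Schreier-Sims method also keeps the number of generators polynomial.

Finally, given any vector, replace it by its best image under $A$ on each block in turn. The result is not pruned. It is the only such image: if two images differ, the one with 0 at their first differing branching variable is pruned. □

## 7. Applications

Fix one numbering of the variables of $G_t$ for each $t$.

**Corollary 1.**

*(i) If the numberings are computable in time polynomial in $t$, recognizing the representatives of the groups $G_t$ is coNP-complete.*

*(ii) For arbitrary numberings, the representatives are not recognized by circuits of polynomial size, unless NP ⊆ P/poly.*

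*(iii) For arbitrary numberings, no CNF formulas or mixed integer linear systems of polynomial size, even with auxiliary variables, are satisfiable at exactly those (0, 1) vectors that are representatives, unless coNP ⊆ NP/poly.*

*Proof.* A permutation producing a larger image certifies that a set is not a representative. Theorem 1 then gives (i). For (ii) and (iii), use the numbering and the circuit or formulation as advice, and recall that feasibility of such formulations is in NP. □

In contrast, Theorem 2 gives circuits of polynomial size that accept exactly one vector in each orbit of $G_t$.

*Remark 2.* The branch-and-cut of [9] tests only sets obtained by adding a last element to a known representative. This does not help. Initial segments of representatives are representatives [9, Lemma 1], so an arbitrary set can be tested by at most $n$ such calls. Theorem 1 also applies to any fixed order produced by the ranked branching of [10]. □

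The groups $G_t$ were designed for the proof, and their degree is a very large polynomial in $t$. The results concern the worst case of a single test, and say nothing about its running time on the applications in [9]. Narodytska and Walsh [11] conjecture that row and column symmetry remains intractable under other simple orders, and our construction does not settle this. Nor does it decide whether some groups are hard under every dynamic branching rule.
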